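# Stationary Distributions and Convergence for Additive Learning Models

Claude

*Autonomous unpublished manuscript*

Two-choice additive learning models are studied in the recurrent case. The increments are assumed to have finite means. The response probability is a measurable function of response strength, locally bounded away from 0 and 1, with limits 0 at $-\infty$ and 1 at $\infty$. All stationary probability distributions are found. There is exactly one if and only if the increments do not lie in a common lattice $d\mathbb Z$, and it then has a bounded density. If the response probability is continuous almost everywhere, the time-averaged distributions converge from every initial state, and an aperiodicity condition is necessary and sufficient for convergence without averaging. When the increments have moment generating functions, the same condition decides whether Luce's asymptotic moments for the beta model exist for all initial states. If, in addition, the response probability has two bounded derivatives, the first of them positive, the stationary density obeys a local limit theorem as the steps become small.

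## 1. Introduction

Suppose that a subject with response strength $L_n$ makes response $A_1$ with probability $p(L_n)$, and otherwise makes response $A_0$. After $A_i$, an increment with distribution $Q_i$ and mean $m_i$ is added to $L_n$. Luce's (1959) beta model is the case $p=v/(v+1)$, $v=e^L$. The process is recurrent when $m_0>0>m_1$ (Lamperti and Suppes, 1960; Norman, 1970).

For this case Norman (1970, Theorems 5 and 6) proved that a stationary probability distribution exists if $p$ is continuous and the $Q_i$ have moment generating functions. For smooth increasing $p$ he also proved that such distributions are asymptotically normal as the steps become small. He left three questions open. When is the stationary distribution unique? When do the time-averaged distributions of $L_n$ converge for every initial state? And in the beta model, does the limit of $E[v_n^k]$ computed by Luce exist? He noted that uniqueness fails if the $Q_i$ are point masses with rational ratio, and reported that he and Pickands had proved it for irrational ratio and increasing $p$. The models are treated again in Norman (1972), which we cite from memory and recall as giving only sufficient conditions for uniqueness.

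The difficulty is that translations do not contract distances, while discrete increments confine the process to a countable set that depends on its initial state. Thus the usual contraction and irreducibility arguments are unavailable. On tori of higher dimension, random translations with place-dependent probabilities can have several stationary distributions even when the probabilities are analytic (Czudek, 2024).

This paper answers the three questions. In Sec. 3 a function $f$ is constructed from the absorption probabilities of the model with negated increments. In Sec. 4 the distribution of $L_n$ is compared with $f$. Sec. 5 contains the main results, which require only finite means and the conditions on $p$ in Sec. 2. Theorem 2 lists all stationary probability distributions, without assuming that $p$ is continuous or monotone. Theorem 3 settles convergence from every initial state when $p$ is continuous almost everywhere (a.e.). The question about the beta model is answered in Sec. 6. In Sec. 7, under the hypotheses of Norman's Theorem 6, asymptotic normality is strengthened to a local limit theorem with a rate that cannot in general be improved.

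Several of our ideas have precedents. The relation between stationary distributions and absorption probabilities is in the spirit of Siegmund (1976), although our process need not be stochastically monotone. For the oscillating random walk, where $p$ is the indicator of a half line (a case excluded here), explicit invariant measures were found by Borovkov (1981) and Vysotsky (2024). In Lemma 2 we give each response its own sequence of increments and follow the pair of response counts in $\mathbb Z^2$. Holmes and Salisbury (2026) use this construction for random walks in random environments. Finally, Wang et al. (2026) give rates of normal approximation for stochastic approximation with constant steps, in the Wasserstein distance, which does not control densities.

## 2. Assumptions

The following are assumed throughout.

A. $Q_0$ and $Q_1$ are probability distributions on $\mathbb R$ with finite means $m_0>0>m_1$.

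B. $p:\mathbb R\to(0,1)$ is Borel measurable and is bounded away from 0 and 1 on bounded sets. It tends to 0 at $-\infty$ and to 1 at $\infty$. We write $q=1-p$.

C. $\{L_n\}_{n\ge0}$ is the Markov process whose transition operator on measures is
$$T\nu=(q\nu)*Q_0+(p\nu)*Q_1 .$$

Put $c=1/(m_0-m_1)$ and $\rho=cm_0$. Powers of $Q_i$ are convolution powers, $\varphi*\nu(x)=\int\varphi(x-y)\,\nu(dy)$, and $\|\cdot\|$ is the total variation norm. Let $\xi,\xi_1,\xi_2,\dots$ have distribution $Q_0$ and $\eta,\eta_1,\eta_2,\dots$ have distribution $Q_1$, all independent. Put $S_n=\sum_{j\le n}\xi_j$ and $S'_n=\sum_{j\le n}\eta_j$. The assumptions are preserved if the line is reflected and the responses are interchanged. This is what we mean by *symmetry*.

Let $\Sigma$ be the union of the supports of $Q_0$ and $Q_1$, and fix $a\in\Sigma$. Let $G$ be the closed subgroup of $\mathbb R$ generated by $\Sigma$, and $H$ the closed subgroup generated by $\Sigma-\Sigma$. Then $H\ne\{0\}$, $G$ is the closure of $H+a\mathbb Z$, and $L_n\in L_0+na+H$ almost surely (a.s.).

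If $H=\mathbb R$, let $\ell_y$ be Lebesgue measure $\ell$. If $H=h\mathbb Z$, $h>0$, let $\ell_y$ put mass $h$ at each point of $y+H$. Define $\ell^G_y$ from $G$ in the same way. For bounded measurable $\varphi$,
$$(\varphi\ell_y)*Q_i=(\varphi*Q_i)\,\ell_{y+a}.\tag{1}$$

If $\chi:\mathbb R\to[0,1]$ is measurable, with limits 0 at $-\infty$ and 1 at $\infty$, then
$$\lim_{r\to\infty}\int_{[-r,r)}\chi*(Q_1-Q_0)\,d\ell_y=m_0-m_1\quad\text{uniformly in }y.\tag{2}$$
Indeed, for fixed values $\xi\ge\eta$ in $\Sigma$,
$$\int_{[-r,r)}[\chi(x-\eta)-\chi(x-\xi)]\,\ell_y(dx)=\int_{[r-\xi,r-\eta)}\chi\,d\ell_{y-a}-\int_{[-r-\xi,-r-\eta)}\chi\,d\ell_{y-a}.$$
Both intervals on the right have measure $\xi-\eta$, since $\xi-\eta\in H$. The difference is therefore at most $|\xi-\eta|$ in absolute value, and tends to $\xi-\eta$ uniformly in $y$. The same holds if $\xi<\eta$, and (2) follows by dominated convergence.

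A sequence of measurable functions will be called *negligible* if it is uniformly bounded and tends to 0 uniformly on bounded sets. Convolution with a fixed probability distribution preserves this property.

## 3. The Dual Model

Let $\{Y_n\}$ move from $x$ to $x-\xi$ with probability $q(x)$, and to $x-\eta$ with probability $p(x)$. Its transition operator on functions is
$$D\varphi=q\,(\varphi*Q_0)+p\,(\varphi*Q_1).$$
Let $g_0(x)=P_x(Y_n\to-\infty)$ and $g_1(x)=P_x(Y_n\to\infty)$, so that $Dg_i=g_i$. Define
$$f(x)=\frac{E[g_1(x-\eta)]-E[g_1(x-\xi)]}{m_0-m_1}.\tag{3}$$

When moment generating functions exist, parts a and b of the first lemma follow from Norman (1970, Lemma 1 and Theorem 1c).

**Lemma 1.** a. *For any initial distribution, the distributions of the $L_n$ are tight.*

b. *$g_0+g_1=1$, $g_1(x)\to1$ as $x\to\infty$, and $g_0(x)\to1$ as $x\to-\infty$.*

c. *If $w$ is bounded and measurable and vanishes at $\pm\infty$, then $n^{-1}\sum_{j<n}D^jw\to0$ uniformly.*

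**Lemma 2.** a. *$f=c\,(1-g_0*Q_1-g_1*Q_0)$, and*
$$cg_0=qf+cg_0*Q_1,\qquad cg_1=pf+cg_1*Q_0,\tag{4}$$
$$f=(qf)*Q_0+(pf)*Q_1.\tag{5}$$

b. *$0<f\le c$, $f$ vanishes at $\pm\infty$, and $f$ is bounded away from 0 on bounded sets.*

c. *The measures $f\ell_y$, $y\in\mathbb R$, form a tight family of probability distributions, and $T(f\ell_y)=f\ell_{y+a}$.*

d. *If $p$ is continuous, or continuous a.e., then so is $f$.*

*Proof of Lemma 1.* Let $V_n$ be uniform on $(0,1)$, independent of each other and of the increments. Construct either process by using $\xi_n$ at step $n$ if $V_n$ is at most the current value of $q$, and $\eta_n$ otherwise. Choose $\epsilon>0$ so small that
$$Z_n=\eta_n+|\xi_n-\eta_n|\,1_{\{V_n\le\epsilon\}}$$
has negative mean, and choose $r$ so that $q\le\epsilon$ on $[r,\infty)$. From a state in $[r,\infty)$, the $n$th step of $L$ is at most $Z_n$ and that of $Y$ is at least $-Z_n$.

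By considering the last time before $n$ at which $L$ is below $r$, we get
$$L_n\le\max\Big\{L_0+\sum_{j=1}^nZ_j,\ \ r+\max_{1\le k\le n}\Big(|\xi_k|+|\eta_k|+\sum_{j=k+1}^nZ_j\Big)\Big\}.$$
Reversal of the indices shows that the inner maximum is stochastically bounded by $\sup_k(|\xi_k|+|\eta_k|+\sum_{j<k}Z_j)$. This variable and $Z^*=\sup_{n\ge0}\sum_{j\le n}Z_j$ are finite a.s. by the strong law. Together with symmetry, this proves a.

If $Y_0=x$ and $Z^*\le x-r$, then $Y_n\ge x-Z^*$ for all $n$ and $Y_n\to\infty$ a.s. This gives the first limit in b, and symmetry gives the second.

Let $I$ be a bounded interval. The function $p$ has a positive lower bound on $[\inf I,\infty)$, and $Q_1$ charges $(-\infty,0)$. So any given level is exceeded after a suitable fixed number of steps, with probability bounded away from 0 over starting points in $I$. By the previous paragraph there are $k$ and $\delta>0$ such that, from any $x\in I$, the probability of no visit to $I$ at times $n\ge k$ is at least $\delta$. The strong Markov property gives $\sum_nP_x(Y_n\in I)\le k/\delta$ for all $x$. This proves c, and shows that $|Y_n|\to\infty$ a.s.

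Consequently $(g_0+g_1)(Y_n)\to1$ a.s. By Lévy's zero-one law this limit is a.s. the indicator of $\{Y_n\to\infty\}\cup\{Y_n\to-\infty\}$. Hence $g_0+g_1=1$. Q.E.D.

*Proof of Lemma 2.* The first formula follows from $g_0+g_1=1$, and (4) is a rearrangement of $Dg_i=g_i$. By (4), $qf=c(g_1*Q_1-g_1)$ and $pf=c(g_1-g_1*Q_0)$. Convolving these with $Q_0$ and $Q_1$, respectively, and adding, we obtain (5). It is also clear that $f\le c$ and that $f$ vanishes at $\pm\infty$.

To prove $f(x)\ge0$, give the site $(i,j)$, $i,j\ge0$, the label $x-S_i-S'_j$ and an independent uniform variable $V_{ij}$. Draw an arrow from $(i,j)$ to $(i+1,j)$ if $V_{ij}\le q(x-S_i-S_j')$, and to $(i,j+1)$ otherwise. The history of a path of arrows up to its arrival at $(i,j)$ does not involve $V_{ij}$, $\xi_{i+1}$, or $\eta_{j+1}$. Hence the labels along the paths from $(1,0)$ and $(0,1)$ are copies $Y$ and $Y'$ of the dual process, started at $x-\xi$ and $x-\eta$.

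At each time the two paths are on the same diagonal $i+j=\text{const}$. They cannot cross without meeting, and they coincide once they meet. So the second coordinate of the second path is never less than that of the first. By the strong law for bounded martingale differences, the proportion of vertical moves along a path tends a.s. to 1 if its labels tend to $\infty$, and to 0 if they tend to $-\infty$. Therefore $Y_n\to\infty$ implies $Y'_n\to\infty$ a.s., and (3) gives $f(x)\ge0$.

Now put
$$U_n=\sum_{i+j=n}Q_0^i*Q_1^j .$$
Then
$$U_{n+1}=U_n*Q_0+Q_1^{n+1}=U_n*Q_1+Q_0^{n+1}.\tag{6}$$
Thus $f*U_n=cg_1*(Q_1^{n+1}-Q_0^{n+1})$, which tends to $c$ uniformly on any bounded interval $I$. Fix $n$ with $f*U_n\ge c/2$ on $I$. Iterate (5) $n$ times, retaining only the $n+1$ response sequences of the form $0\cdots01\cdots1$, and only increments of size at most $r$. For $x\in I$ this gives
$$f(x)\ge\delta^n\big[c/2-cn(n+1)P(|\xi|+|\eta|>r)\big],$$
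where $\delta>0$ is the infimum of $\min(p,q)$ on $I+[-nr,nr]$. The bracket is positive for large $r$, which completes b.

Part c follows from (2) with $\chi=g_1$, together with (1) and (5).

For d, let $\chi$ be continuous and as in (2). By Lemma 1c, applied to $\chi-g_1$, the function $g_1$ is the uniform limit of $n^{-1}\sum_{j<n}D^j\chi$. Convolution with $Q_i$ preserves continuity of bounded Borel functions. It also preserves their a.e. continuity, by Fubini's theorem and dominated convergence. Sums, products, and uniform limits preserve both properties. So whichever of them $p$ has passes to $D^j\chi$, to $g_1$, and to $f$. Q.E.D.

## 4. Asymptotic Distribution of Response Strength

For a finite positive measure $\nu$, put $\nu_n=T^n\nu$ and
$$\alpha_n=\sum_{j<n}(q\nu_j)*Q_1^{n-1-j},\qquad \beta_n=\sum_{j<n}(p\nu_j)*Q_0^{n-1-j}.$$
Thus $\alpha_0=\beta_0=0$, $\alpha_{n+1}=q\nu_n+\alpha_n*Q_1$, and $\beta_{n+1}=p\nu_n+\beta_n*Q_0$. Since $\nu_{n+1}=\nu_n*Q_1+(q\nu_n)*(Q_0-Q_1)$, induction gives
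$$\nu_n=\nu*Q_1^n+\alpha_n*(Q_0-Q_1).$$
Substitution in the recursions yields
$$\alpha_{n+1}=q\,(\alpha_n*Q_0)+p\,(\alpha_n*Q_1)+q\,(\nu*Q_1^n)\tag{7}$$
and $\alpha_{n+1}+\beta_{n+1}=\nu*Q_1^n+(\alpha_n+\beta_n)*Q_0$. Comparing the latter with (6), we obtain
$$\nu*U_n=\alpha_{n+1}+\beta_{n+1}=\nu_n+\alpha_n*Q_1+\beta_n*Q_0 .\tag{8}$$
If the terms with $j<k$ are dropped from $\alpha_{n+k+1}+\beta_{n+k+1}$, we get
$$(T^k\nu)*U_n\le\nu*U_{n+k},\qquad\text{and in particular}\qquad T^k\nu\le\nu*U_k .\tag{9}$$

Equation (8) shows that $\alpha_n+\beta_n$ does not depend on $p$. Lemma 3, a renewal theorem, describes this sum. Equation (7) shows that the summands evolve essentially by the dual operator $D$, and Lemma 4 uses this to bound each of them.

**Lemma 3.** *If $\varphi$ is continuous with compact support, then $\varphi*U_n-c\,\varphi*\ell_{na}$ is negligible. Consequently, if $H=\mathbb R$ and $\{\pi_n\}$ is a tight sequence of positive measures of mass at most 1, then $\pi_n*U_n-c\,\pi_n(\mathbb R)\ell\to0$ vaguely.*

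**Lemma 4.** *Let $K\ge1$, and let $s_n\ge0$ be negligible. There is a negligible sequence $e_n\ge0$, not depending on $\nu$ or $y$, with the following property. If $0\le\nu\le Kf\ell_y$ and $\nu*U_n\le(c+s_n)\ell_{y+na}$ for all $n\ge0$, then*
$$T^n\nu\ge\nu*U_n-(c-f+e_n)\,\ell_{y+na},\qquad n\ge1.$$

*Proof of Lemma 3.* We first show that
$$\sup_{n,x}U_n([x,x+1])<\infty.\tag{10}$$
Call $(i,j)$ good if $S_{i+k}-S_i>1$ and $S'_{j+k}-S'_j<-1$ for all $k\ge r$. This event is independent of $S_i+S'_j$, and has probability at least $1/2$ if the integer $r$ is large. If $(i,j+k)$ and $(i+k,j)$ are both good and $k\ge r$, then
$$(S_{i+k}+S'_j)-(S_i+S'_{j+k})>2 .$$
So at most $r$ good pairs with $i+j=n$ have $S_i+S'_j\in[x,x+1]$. Taking expectations gives $U_n([x,x+1])\le2r$.

By (10), every subsequence has a further subsequence $n_k$ along which $U_{n_k+j}$ converges vaguely, say to $u_j$, for each $j\in\mathbb Z$, and $n_ka\to y$ in the compact group $\mathbb R/H$. Since $Q_i^n\to0$ vaguely, (6) and (10) give $u_{j+1}=u_j*Q_0=u_j*Q_1$. Thus $F(j,x)=\varphi*u_j(x)$ is bounded and continuous on $\mathbb Z\times\mathbb R$, and
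$$F(j,x)=\int F(j-1,x-z)\,\tfrac12(Q_0+Q_1)(dz).$$
Choquet and Deny (1960) proved that if $P$ is a probability distribution on a locally compact abelian group, then a bounded continuous solution of $F=F*P$ has every point of the support of $P$ as a period. So $F$ has the periods $(1,z)$, $z\in\Sigma$. Since $\varphi$ is arbitrary, $u_0$ is invariant under $H$. It is carried by $y+H$, so $u_0=c'\ell_y$ for some $c'$.

To find $c'$, let $\chi:\mathbb R\to[0,1]$ be continuous, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The function $\psi=\chi*(Q_1-Q_0)$ is continuous, and $|\psi(x)|\le P(|\xi|+|\eta|\ge|x|-1)$. Hence $\sum_j\sup_{[j,j+1]}|\psi|<\infty$, and (10) and (2) give
$$\psi*U_{n_k}(0)\to c'\,\psi*\ell_y(0)=c'(m_0-m_1).$$
But by (6), $\psi*U_n(0)=E[\chi(-S'_{n+1})]-E[\chi(-S_{n+1})]\to1$. So $c'=c$.

It follows that $U_n-c\ell_{na}\to0$ vaguely. By (10), the functions $\varphi*U_n-c\,\varphi*\ell_{na}$ are uniformly bounded and equicontinuous, so they are negligible. The last assertion follows by integration. Q.E.D.

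*Proof of Lemma 4.* Write $\ell^{(n)}=\ell_{y+na}$. By Lemma 2c, $\nu_n\le Kf\ell^{(n)}$. Induction using (1) and (4) then gives $\alpha_n\le Kcg_0\ell^{(n-1)}$. By (8) we also have $\alpha_n\le(c+s_{n-1})\ell^{(n-1)}$ for $n\ge1$. Therefore
$$\alpha_n\le(cg_0+cw+s_{n-1})\,\ell^{(n-1)},\qquad w=\min(1,Kg_0)-g_0 .$$
The function $w$ is nonnegative, vanishes at $\pm\infty$, and satisfies $Dw\le w$. Thus $D^kw$ is nonincreasing in $k$, and by Lemma 1c it tends to 0 uniformly.

Applying (7) $k$ times, we get
$$\alpha_{n+k}\le(cg_0+cD^kw+r_{k,n})\,\ell^{(n+k-1)},$$
where
$$r_{k,n}=D^ks_{n-1}+K\sum_{j<k}D^{k-1-j}(f*Q_1^{n+j}).$$
The sequence $f*Q_1^n$ is negligible, because $f$ is bounded and vanishes at $\pm\infty$, and $S_n'\to-\infty$. So $r_{k,n}$ is negligible for each fixed $k$. It follows that
$$e'_n=\min_{0\le k<n}\,(cD^kw+r_{k,n-k})$$
is negligible. It does not depend on $\nu$ or $y$, and $\alpha_n\le(cg_0+e'_n)\ell^{(n-1)}$.

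By symmetry, $\beta_n\le(cg_1+e''_n)\ell^{(n-1)}$ for another such sequence. Insert both bounds in (8) and use Lemma 2a. The result is the asserted inequality, with $e_n=e'_n*Q_1+e''_n*Q_0$. Q.E.D.

**Theorem 1.** a. *If $H=\mathbb R$, then $\|T^n\nu-f\ell\|\to0$ for every absolutely continuous probability distribution $\nu$.*

b. *If $H$ is discrete, then for every probability distribution $\nu$,*
$$\Big\|T^n\nu-\int f\ell_{x+na}\,\nu(dx)\Big\|\to0 .$$

*Proof.* Suppose first that $\nu=\varphi\ell_y$ is a probability distribution, with $\varphi\ge0$ continuous and of compact support. By Lemma 2b, $\varphi\le Kf$ for some $K\ge1$. By Lemma 3, $s_n=|\varphi*U_n-c\,\varphi*\ell_{na}|$ is negligible. Since $\varphi*\ell_{na}=1$ on $y+na+H$, the measure $\nu*U_n$ lies between $(c-s_n)\ell_{y+na}$ and $(c+s_n)\ell_{y+na}$. Lemma 4 gives
$$T^n\nu\ge(f-e_n-s_n)\,\ell_{y+na}.$$
By the tightness in Lemma 2c, the positive part of $f\ell_{y+na}-T^n\nu$ has mass tending to 0. Both measures have mass 1, so $\|T^n\nu-f\ell_{y+na}\|\to0$.

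If $H=\mathbb R$, such $\nu$ are norm dense among the absolutely continuous distributions, and $T$ does not increase norms. This proves a. If $H$ is discrete, such $\nu$ include every point mass, and b follows by dominated convergence. Q.E.D.

## 5. Stationary Probability Distributions

Put $\mu_x=f\ell_x^G$. When $G=\mathbb R$, this is $f\ell$ for every $x$.

**Theorem 2.** a. *If $G=\mathbb R$, there is exactly one stationary probability distribution. Its density is the function $f$ in (3), and $0<f\le1/(m_0-m_1)$.*

b. *If $G=d\mathbb Z$, $d>0$, the stationary probability distributions are precisely the mixtures $\int\mu_x\,\pi(dx)$, where $\pi$ is a probability distribution on $[0,d)$. Distinct $\pi$ give distinct mixtures.*

*Proof.* Each $\mu_x$ is an average of measures $f\ell_y$, so it has mass 1. It is stationary by (5) and the invariance of $\ell_x^G$ under $G$. Mixtures are therefore stationary. In case b, $\pi$ is recovered by reducing the mixture modulo $d$.

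Conversely, let $\mu$ be a stationary probability distribution. If $H=\mathbb R$, then (9) gives $\mu\le\mu*U_n$, and Lemma 3 gives $\mu\le c\ell$. Theorem 1a now shows that $\mu=f\ell$.

If $H=h\mathbb Z$, the image of $\mu$ in $\mathbb R/H$ is invariant under rotation by $a$. So $\int f\ell_{x+na}\,\mu(dx)$ does not depend on $n$, and by Theorem 1b it equals $\mu$. If $G=\mathbb R$, then $a/h$ is irrational, the image of $\mu$ is uniform, and $\mu=f\ell$. If $G=d\mathbb Z$, averaging over $0\le n<h/d$ gives $\mu=\int\mu_x\,\mu(dx)$. Q.E.D.

**Theorem 3.** *Suppose that $p$ is continuous a.e. or that $G$ is discrete. Let $x\in\mathbb R$.*

a. *$n^{-1}\sum_{j<n}T^j\delta_x$ converges weakly to $\mu_x$.*

b. *$T^n\delta_x$ converges weakly if and only if $H=G$, and its limit is then $\mu_x$.*

*Proof.* Suppose first that $H=\mathbb R$. We show that $T^n\delta_x\to f\ell$. By Lemma 1a, every subsequence has a further subsequence $n_k$ such that $T^{n_k-N}\delta_x$ converges weakly, say to $\pi_N$, for each $N\ge0$. The $\pi_N$ form a tight family of probability distributions. By (9) and Lemma 3,
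$$\pi_N*U_n\le c\ell\qquad\text{for all }n,N\ge0 .$$
In particular $\pi_N\le c\ell$, so $\pi_N$ does not charge the set of discontinuities of $p$. It follows that $T\pi_{N+1}=\pi_N$.

Given $\epsilon>0$, choose a bounded interval $I$ with $\pi_N(I)\ge1-\epsilon$ for all $N$. Let $\pi'_N$ be the restriction of $\pi_N$ to $I$. Lemma 4 applies to every $\pi_N'$, with $K=c/\inf_If$ and $s_n=0$. Hence
$$\pi_0\ge T^N\pi'_N\ge\pi'_N*U_N-(c-f+e_N)\,\ell .$$
Letting $N\to\infty$ and using Lemma 3, we obtain $\pi_0\ge(f-c\epsilon)\ell$. Thus $\pi_0\ge f\ell$, and equality holds because both have mass 1.

Now let $H=h\mathbb Z$. By Theorem 1b we may replace $T^n\delta_x$ by $f\ell_{x+na}$. If $G$ is discrete, this sequence is periodic with average $\mu_x$, and it is constant if $H=G$. If $G=\mathbb R$, let $\varphi$ be bounded and continuous. The function $y\mapsto\int\varphi f\,d\ell_y$ is bounded and has period $h$. By Scheffé's theorem it is continuous at $y$ whenever $f$ is continuous at each point of $y+H$. By Lemma 2d it is therefore Riemann integrable. Its mean over a period is $\int\varphi f\,d\ell$, so a follows from Weyl's equidistribution theorem.

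Finally, if $H\ne G$, then $H=h\mathbb Z$ and $a\notin H$. So $E_x[e^{2\pi iL_n/h}]=e^{2\pi i(x+na)/h}$ does not converge. Q.E.D.

Thus the hypotheses of Norman's Theorem 5 already imply convergence of the averaged distributions from every initial state.

The continuity condition in Theorem 3 cannot simply be omitted. Let the $Q_i$ be purely atomic with $G=\mathbb R$, and let $p$ be continuous. Replace $p(x)$ by $p(x-1)$ on the countable group generated by the atoms. Then B still holds, and $f\ell$ is still the only stationary probability distribution. But from the initial state 0 the averaged distributions converge to $f(x-1)\,dx$.

## 6. Asymptotic Moments in the Beta Model

In this section and the next we assume that $M_i(\lambda)=\int e^{\lambda x}Q_i(dx)$, $i=0,1$, are finite on an open interval $J$ containing 0. Put $v_n=e^{L_n}$.

We use two results of Norman (1970, Lemma 1 and Theorem 5). Let $p$ be continuous, and let $\lambda\in J$ satisfy either $\lambda>0$ and $M_1(\lambda)<1$, or $\lambda<0$ and $M_0(\lambda)<1$. Then $E_x[v_n^\lambda]$ is bounded in $n$, and $e^{\lambda x}$ is integrable under every stationary probability distribution. All sufficiently small $\lambda\ne0$ qualify.

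**Theorem 4.** *Let $p(x)=e^x/(1+e^x)$. Let $k\in J$ be a positive integer with $M_1(k)<1$, or a negative integer with $M_0(k)<1$.*

a. *If $H=G$, then $E_x[v_n^k]$ converges for every $x$.*

b. *If $H\neq G$, then $E_x[v_n^k]$ fails to converge for a set of $x$ of positive Lebesgue measure.*

*Proof.* By symmetry we may take $k>0$. Since $M_1(\lambda)<1$ for some $\lambda>k$ in $J$, the variables $v_n^k$ are uniformly integrable. So a follows from Theorem 3.

For b, let $H=h\mathbb Z$, $t=2\pi/h$, and $\omega=e^{ita}\ne1$. Suppose that $E_x[v_n^k]$ converges for a.e. $x$. Put
$$\hat f(z)=\int e^{zx}f(x)\,dx,\qquad\Gamma(z)=\int e^{zx}q(x)f(x)\,dx .$$
Since $f\ell$ is stationary and $L_n\in L_0+na+H$,
$$\omega^{-n}\hat f(k+it)=\int e^{itx}E_x[v_n^k]\,f(x)\,dx .$$
Under $f\ell$, the functions $E_x[v_n^k]$ are conditional expectations of identically distributed integrable variables, so they are uniformly integrable. The right side therefore converges, which forces $\hat f(k+it)=0$.

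From $p=e^xq$ and (5) we have, for $0\le\operatorname{Re}z\le k$,
$$\hat f(z)=\Gamma(z)+\Gamma(z+1)=\Gamma(z)M_0(z)+\Gamma(z+1)M_1(z).\tag{11}$$
Adding $it$ to the argument multiplies both $M_0$ and $M_1$ by $\omega$. Since $M_0(k)>1>M_1(k)$, Eq. (11) at $z=k+it$ gives $\Gamma(k+it)=0$. For integers $0\le j<k$ it gives
$$(1-\omega M_0(j))\,\Gamma(j+it)=-(1-\omega M_1(j))\,\Gamma(j+1+it).$$
The coefficient on the left is not 0, because $M_0(j)>0$, $|\omega|=1$, and $\omega\ne1$. Descending in $j$, we find that $\Gamma(1+it)=\Gamma(it)=0$.

These zeros allow us to construct a stationary complex measure that contradicts Theorem 1. Choose $0<b<1/2$ with $\int e^{2b|x|}f\,dx<\infty$. Then $\Gamma$ is analytic near the strip $-b\le\operatorname{Re}z\le1+b$. For $-b\le\lambda\le1+b$ we have $(e^{\lambda x}qf)^2\le ce^{2b|x|}f$. By Plancherel's theorem, the $L^2$ norms of $\Gamma$ on the vertical lines of the strip are bounded. Let
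$$\Theta(z)=\cot\pi(z-it)+\cot\pi it .$$
This function has period 1 and vanishes at 0. Its only poles in the strip are simple ones at $it$ and $1+it$, and it is bounded there outside neighborhoods of these points. So $\Theta\Gamma$ is also analytic on the strip, with bounded $L^2$ norms on vertical lines.

By Paley and Wiener (1934, Chap. I), any such function equals $\int e^{zx}\gamma(x)\,dx$ inside the strip, for some $\gamma$ with $e^{\lambda x}\gamma\in L^2$ whenever $-b<\lambda<1+b$. By the Schwarz inequality, $\nu=(1+e^x)\gamma\,\ell$ is a finite complex measure. It is not 0, since $\Theta\Gamma$ does not vanish identically.

For imaginary $z\ne it$, Eq. (11) and the periodicity of $\Theta$ show that both $\nu$ and $T\nu$ have transform $\Theta(z)\hat f(z)$. Hence $T\nu=\nu$.

We claim that $\int e^{ijtx}\nu(dx)=0$ for every integer $j$. For $j=0$ this holds because $\Theta(0)=0$. For $j=1$, stationarity shows that the integral equals $\omega$ times itself. For other $j$, Lemma 2c gives $\hat f(ijt)=h^{-1}\int_0^he^{ijty}dy=0$.

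Thus the image of $\nu$ in $\mathbb R/H$ is 0. Theorem 1b extends to complex measures by linearity, and gives $\|\nu\|=\|T^n\nu\|\to0$. This is a contradiction. Q.E.D.

In case a the limit is the one computed by Luce (1959, Theorem 15), since Norman (1970, Theorem 4) showed that the Cesàro means converge to that value. Case b includes every recurrent beta model in which both $Q_i$ are point masses, for then $H=(m_0-m_1)\mathbb Z$ does not contain $m_0$.

## 7. Learning by Small Steps

We retain the assumption on the $M_i$, and suppose that $p$ has two bounded derivatives and that $p'>0$. Replace the increments $\xi,\eta$ by $\theta\xi,\theta\eta$, and let $f_\theta$ be the function (3) for the resulting model. The symbols $m_i$, $c$, and $G$ still refer to $\theta=1$. Put
$$w_k(x)=q(x)E[\xi^k]+p(x)E[\eta^k],\qquad\Lambda=p^{-1}(\rho),\qquad\sigma^2=\frac{w_2(\Lambda)}{2(m_0-m_1)p'(\Lambda)} .$$
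Let $\Phi$ and $\phi$ be the normal distribution function and density with mean 0 and variance $\sigma^2$.

Norman (1970, Theorem 6), extending Norman and Graham (1968), proved that the stationary distributions of $(L_n-\Lambda)/\sqrt\theta$ converge weakly to $\Phi$. The next theorem has the same hypotheses. In particular, the increments may take only finitely many values.

**Theorem 5.** *There are positive constants $K$, $\lambda$, and $\theta_0$ such that the following hold for $0<\theta<\theta_0$.*

a. *For all $z$,*
$$\big|\sqrt\theta\,f_\theta(\Lambda+\sqrt\theta\,z)-\phi(z)\big|\le K\sqrt\theta\,e^{-\lambda|z|}.$$

b. *Under any stationary probability distribution, the distribution function of $(L_n-\Lambda)/\sqrt\theta$ differs from $\Phi$ by at most $K\sqrt\theta$.*

c. *If $G=\mathbb R$, the total variation distance between these two distributions is at most $K\sqrt\theta$. If also $p''(\Lambda)\ne0$, it is at least $\sqrt\theta/K$.*

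*Proof.* Put $\epsilon=\sqrt\theta$ and $z=(x-\Lambda)/\epsilon$. In this coordinate the dual process has steps $-\epsilon\xi$ and $-\epsilon\eta$. Let $D_\epsilon$ be its transition operator, and $g(z)$ its probability of tending to $\infty$. By (3),
$$\epsilon f_\theta(\Lambda+\epsilon z)=(c/\epsilon)\,E[g(z-\epsilon\eta)-g(z-\epsilon\xi)].\tag{12}$$
We shall approximate $g$ with an error of order $\epsilon^2$. All $O$ terms are uniform in $z$ and in small $\epsilon$, and $w_k$ without an argument means $w_k(\Lambda+\epsilon z)$. Note that $w_1(\Lambda)=0$ and $-w_1'(\Lambda)=w_2(\Lambda)/(2\sigma^2)$.

If $F^{(4)}=O(e^{-|z|})$, Taylor's formula and the exponential moments give
$$D_\epsilon F-F=-\epsilon w_1F'+\tfrac12\epsilon^2w_2F''-\tfrac16\epsilon^3w_3F'''+O(\epsilon^4e^{-|z|}).\tag{13}$$
For $F=\Phi$ the three explicit terms add up to $\epsilon^3B\phi$, where
$$B(z)=-\frac{w_1-\epsilon zw_1'(\Lambda)}{\epsilon^2}-\frac{z\,(w_2-w_2(\Lambda))}{2\sigma^2\epsilon}-\frac{(z^2-\sigma^2)\,w_3}{6\sigma^4}.$$
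Since $p'$ and $p''$ are bounded, $B$, $B'$, and $B''$ are $O(1+z^2)$.

Define $u$ by $u'=-2B/w_2(\Lambda)$ and $\int u\phi\,dz=0$, and put $\psi(z)=\int_{-\infty}^zu\phi$. Then $\psi$ and its first four derivatives are $O(e^{-2|z|})$. By (13),
$$D_\epsilon\psi-\psi=\tfrac12\epsilon^2w_2(\Lambda)\,(\psi''+z\psi'/\sigma^2)+O(\epsilon^3e^{-|z|})=-\epsilon^2B\phi+O(\epsilon^3e^{-|z|}).$$
Hence $F=\Phi+\epsilon\psi$ satisfies
$$D_\epsilon F-F=O(\epsilon^4e^{-|z|}).\tag{14}$$

Next let $W(z)=1/\cosh\lambda z$ and $\tau=\tanh\lambda z$, where $0<\lambda\le1$. We have $W'=-\lambda\tau W$, $W''=\lambda^2(2\tau^2-1)W$, $W'''=O(W)$, and $W(z-y)\le e^{|y|}W(z)$. Therefore
$$D_\epsilon W-W=\big[\epsilon\lambda\tau w_1+\epsilon^2\lambda^2w_2(\tau^2-\tfrac12)+O(\epsilon^3)\big]W .$$
Because $p'>0$, $w_1$ has the sign of $-z$, and for some $\kappa>0$ not depending on $\lambda$,
$$|w_1|\ge\kappa\min(\epsilon|z|,1)\ge\kappa\epsilon|\tau|.$$
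Fix $\lambda\le\min(1,\kappa/\sup w_2)$. Then $\epsilon\lambda\tau w_1+\epsilon^2\lambda^2w_2\tau^2\le0$. Since $\inf w_2>0$, there is a $\delta>0$ such that, for small $\epsilon$,
$$D_\epsilon W\le(1-\delta\epsilon^2)W .\tag{15}$$

The function $F$ is bounded, with limits 0 at $-\infty$ and 1 at $\infty$. So $D_\epsilon^nF\to g$ pointwise, by Lemma 1b. From (14), (15), and $e^{-|z|}\le W$ we get
$$|g-F|\le\sum_{n\ge0}D_\epsilon^n|D_\epsilon F-F|=O(\epsilon^2W).$$
Replacing $g$ by $F$ in (12) thus causes an error $O(\epsilon W)$. By Taylor's formula the resulting expression is
$$c(m_0-m_1)F'(z)+O(\epsilon e^{-|z|})=\phi(z)+O(\epsilon e^{-|z|}).$$
Since $W\le2e^{-\lambda|z|}$, this proves a.

If $G=\mathbb R$, Theorem 2a and integration of a give b and the upper bound in c. If $G=d\mathbb Z$, Theorem 2b shows that every stationary distribution of $z$ is a mixture of distributions that put mass $\epsilon d\cdot\epsilon f_\theta(\Lambda+\epsilon z)$ at the points of a grid of spacing $\epsilon d$. By a, replacing these masses by $\epsilon d\,\phi(z)$ causes a total error $O(\epsilon)$. The resulting Riemann sums over half lines differ from $\Phi$ by $O(\epsilon)$, which completes b.

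For the lower bound, let $Z$ have density $\epsilon f_\theta(\Lambda+\epsilon z)$. Its mean is finite by a, so stationarity gives $E[w_1(\Lambda+\epsilon Z)]=0$, that is, $E[p(\Lambda+\epsilon Z)]=\rho$. Expanding $p$ about $\Lambda$, and using a and dominated convergence, we obtain
$$E[Z]=-\epsilon\,\frac{\sigma^2p''(\Lambda)}{2p'(\Lambda)}+o(\epsilon).$$
On the other hand, if $\Delta$ is the $L^1$ distance between the density of $Z$ and $\phi$, then a gives
$$|E[Z]|\le r\Delta+K\epsilon\int_{|z|>r}|z|e^{-\lambda|z|}\,dz$$
for every $r>0$. When $p''(\Lambda)\ne0$, a sufficiently large fixed $r$ shows that $\Delta/\epsilon$ is bounded away from 0 for small $\epsilon$. Enlarging $K$ completes the proof. Q.E.D.

For the beta model, $p''(\Lambda)=\rho(1-\rho)(1-2\rho)$. If $G=\mathbb R$ and $\rho\ne1/2$, the total variation distance in Theorem 5c is therefore of exact order $\sqrt\theta$.
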